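# One Excursion per Block for Lazy Online Convex and Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In lazy online convex optimization, a learner may change its decision only $S$ times in $T$ rounds. Against an oblivious adversary, the best known regret is $\widetilde O(\sqrt T+\sqrt d\,T/S)$ in dimension $d$, even for smooth losses, while the known lower bound is $\Omega(\sqrt T+T/S)$. We close this gap up to logarithmic factors. For smooth losses on a Euclidean ball, the dimension can be removed using one stochastic gradient per round. For nonsmooth losses, or on a cube, the factor $\sqrt d$ is necessary. For smooth strongly convex losses with an interior optimum, we obtain $O(\log T)$ regret with $O(\log^3T)$ switches, where earlier bounds need about $\sqrt T$. Our switching times are random but independent of the data. Consequently, the same bounds limit the number of messages in decentralized online learning.

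## 1. Introduction

Changing a deployed model often costs much more than computing a gradient. In a network, each change also requires messages between agents. It is therefore natural to ask how rarely an online learner can update without losing accuracy.

The usual solution is to hold one decision during each of $S$ blocks, which gives regret $O(T/\sqrt S)$. This is optimal against an adaptive adversary [7]. Against an oblivious adversary, randomization improves the rate to $T/S$ [6, 8, 9, 10]. However, the known methods keep the past loss functions and pay a polynomial factor in the dimension. We determine when this factor is necessary, and how many switches logarithmic regret requires.

**Problem definition.** Let $\mathcal K\subset\mathbb R^d$ be a convex body of diameter $D$. An adversary fixes convex functions $F_1,\dots,F_T$ in advance. It knows the algorithm but not its random choices. In round $t$, the learner plays $x_t\in\mathcal K$ and receives one stochastic gradient of $F_t$ at $x_t$. A *switch* occurs when $x_{t+1}\ne x_t$. The regret is

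$$
\mathcal R_T(u)=\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big),\qquad \mathcal R_T=\max_{u\in\mathcal K}\mathcal R_T(u).
$$

Our algorithms respect their switching budget on every run. Our lower bounds also cover learners that see each $F_t$ entirely after playing and respect the budget only in expectation. We call such learners *$S$-lazy*.

### 1.1 Our contribution

Our starting point is the one-gradient method of Nguyen, Thang and Trystram [1], which builds on [2]. There, the rounds of a block receive their roles by a random permutation hidden from the adversary. A single round is then an unbiased representative of the block, which saves gradient evaluations.

We use this principle to save switches. In each block, the learner leaves its decision only once, during a hidden random window. In expectation, this one excursion does the work of all the updates that were skipped. We obtain the following results.

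- **Convex losses.** We determine the minimax regret on a ball, up to logarithmic factors, for every dimension, smoothness constant and budget $3\le S\le T$ (Corollary 1).
- **Strongly convex losses.** There is a threshold near the condition number $\kappa$. With $O(\kappa\log^3T)$ switches the regret is logarithmic (Theorem 3). With at most a small constant times $\kappa$ switches, it can be linear in $T$ (Theorem 4).
- **Networks.** For smooth losses on a fixed network, regret $O(\sqrt T)$ needs only $\widetilde O(\sqrt T)$ messages per link. In the strongly convex case above, regret $O(\log T)$ needs only $O(\log^3T)$ (Theorem 5).

| Algorithm | Losses | Feedback | Regret with $S$ switches |
|---|---|---|---|
| Blocked gradient descent [7] | convex | gradient | $T/\sqrt S$ |
| [8, 9] | smooth convex | function | $\sqrt T+dT/S$ |
| [10] | convex | function | $\sqrt T+\sqrt d\,T/S$ |
| **Theorem 1**, on a ball | smooth convex | gradient | $\sqrt T+T/S$ |
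| [8] | smooth, strongly convex | function | $1+T/S^2$, for fixed $d$ |
| **Theorem 3**, interior optimum | smooth, strongly convex | gradient | $\log T$, with $S=O(\log^3T)$ |

*Table 1. Earlier bounds and ours (in bold). Regularity constants are omitted, as are logarithmic factors outside the last row.*

### 1.2 Related Works

**Online Learning with Few Switches.** Lazy algorithms for linear losses and for experts were given in [3, 4]. Altschuler and Talwar [5] found the optimal trade-off for experts. Our lower bounds adapt their argument, in which a random loss is repeated throughout a phase.

Anava, Hazan and Mannor [6] treated convex losses. Sherman and Koren [8] proved the lower bound $\Omega(T/S)$ and the strongly convex upper bound in Table 1. To our knowledge, the best convex upper bound is due to Agarwal, Kale, Singh and Thakurta [10]: for $G$-Lipschitz convex losses, some $S$-lazy learner has expected regret

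$$
\widetilde O\big(GD\sqrt T+GD\sqrt d\,T/S\big). \tag{1}
$$

These methods couple samples from consecutive distributions on $\mathcal K$. We do not use such a coupling.

**Decentralized Online Optimization.** Nearly optimal regret is known when agents communicate in every round [12], and [13] treats compressed messages. For $S$ communication rounds, Wan, Wang, Tu and Zhang [11] proved lower bounds $\Omega(T/\sqrt S)$ for convex losses and $\Omega(T/S)$ for strongly convex losses. Their instances are built from the communication times, so they do not cover hidden schedules. Randomized communication against an oblivious adversary appears in [21] for distributed experts.

**Tools.** Choosing a random dyadic scale and a random window, and then telescoping over scales, is an idea from selective prediction [16, 17]. Keeping random moves feasible with a self-concordant barrier comes from [18]. We handle network latency by interleaving copies of an algorithm, as in [15, 14]. The new step is Lemma 1, which shows that one reweighted window cancels the regret caused by blocking.

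## 2. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|v\|_A^2=v^\top Av$. The notation $\widetilde O$ hides powers of $\log T$. Throughout, $T\ge3$, the budget $S$ is a positive integer, and $c,C>0$ are absolute constants.

**Assumption 1.** Each $F_t$ is convex, and its gradient is $\beta$-Lipschitz on $\mathcal K$.

**Assumption 2.** We have $\|\nabla F_t\|\le G$ on $\mathcal K$. The feedback $\tilde g_t$ satisfies $\|\tilde g_t\|\le G$. Given the learner's random choices and the earlier feedback, its mean is $\nabla F_t(x_t)$.

For a set $I$ of rounds, put $\tilde v_I=\sum_{t\in I}\tilde g_t$.

Let $b$ be a $\nu$-self-concordant barrier for $\mathcal K$, with minimizer $x_0$ and $b(x_0)=0$. One can take $\nu=1$ for a ball, $\nu=d$ for a cube, and $\nu=O(d)$ for any convex body. We use three standard facts [19, 20].

- **(B1)** If $z$ is interior to $\mathcal K$ and $\|\delta\|_{\nabla^2b(z)}\le1$, then $z+\delta\in\mathcal K$.
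- **(B2)** For $u\in\mathcal K$, we have $b\big(u+(x_0-u)/T\big)\le\nu\ln T$.
- **(B3)** Let $\Phi$ be the sum of $b$ and a convex quadratic function. If $\theta=\|\nabla\Phi(z)\|_{\nabla^2\Phi(z)^{-1}}\le1/2$, then $\Phi(z)-\min\Phi\le\theta^2$.

## 3. Convex Setting

Consider a block $\mathcal B$ of $L$ rounds in which the learner holds a point $z$, called the *anchor*. With step size $\eta$, the usual analysis charges $\eta\|\sum_t\tilde g_t\|^2$ to the block. A learner that updates in every round is charged only $\eta\sum_t\|\tilde g_t\|^2$.

The difference is large only if the gradients are positively correlated at some time scale. In that case the learner can profit by observing them in one window and moving against them in the next. Doing so in every window would take too many switches. We pick one window at random and scale the move by the inverse of its probability.

> **Algorithm 1: Excursion$(\mathcal B,z,A)$**
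>
> **Input:** a block $\mathcal B$ of $L=2^J$ consecutive rounds, an anchor $z\in\mathcal K$, and a positive definite matrix $A$.
>
> 1. If $J=0$, play $z$ and return $\tilde v_{\mathcal B}$.
> 2. Draw $j$ uniformly from $\{0,\dots,J-1\}$.
> 3. Cut $\mathcal B$ into windows of length $2^{j+1}$ and draw one uniformly. Call its first half $I$ and its second half $I'$.
> 4. Play $z$ outside $I'$. During $I'$, play $z+\delta$, where
> $$\delta=-c_j\,JL\,2^{-j}A\tilde v_I,\qquad c_j=4-\frac{2(j+1)}J.$$
> 5. Return $\tilde v_{\mathcal B}$.

A block uses at most three switches, counting the move to the next anchor. The weights $c_j$ decrease slightly with the scale. This leaves a surplus at each scale, which pays for the curvature met during the excursion.

**Lemma 1.** Let Assumptions 1 and 2 hold. Suppose that $z$, $\eta$ and $A\preceq\eta\,\mathrm{Id}$ are determined before the block.

(a) We always have $\|\delta\|_{A^{-1}}\le4JLG\sqrt\eta$ and $\|\delta\|\le4JLG\eta$.

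(b) Suppose that $32\beta\eta LJ^2\le1$ and that the played points lie in $\mathcal K$. Then, conditionally on the history before the block,

$$
\mathbb E\left[\sum_{t\in\mathcal B}\Big(\langle\nabla F_t(x_t),x_t-z\rangle+\frac\beta2\|x_t-z\|^2\Big)+\|\tilde v_{\mathcal B}\|_A^2\right]\le9\eta G^2L. \tag{2}
$$

Without the excursion, the left side of (2) could be $\eta G^2L^2$.

We choose the anchors by following the regularized leader.

> **Algorithm 2: One-Excursion Leader**
>
> **Input:** a block length $L=2^J$ and a step size $\eta$.
>
> Set $\gamma=16\eta G^2L^2J^2$ and $\psi(x)=\|x-x_0\|^2/(2\eta)+\gamma b(x)$. For consecutive blocks $\mathcal B_q$ of length $L$, with $q=1,\dots,Q=\lceil T/L\rceil$:
>
> 1. Let $z_q$ minimize $\Phi_q(x)=\psi(x)+\sum_{p<q}\langle\tilde v_{\mathcal B_p},x\rangle$.
> 2. Run Excursion$(\mathcal B_q,z_q,A_q)$ with $A_q=\nabla^2\psi(z_q)^{-1}$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $3\le S\le T$. Take $L$ to be the smallest power of two with $L\ge6T/S$, and set

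$$
V=9(T+L)+16\nu L^2J^2\ln T,\qquad
\eta=\min\left\{\frac D{G\sqrt{2V}},\frac1{32\beta LJ^2}\right\}.
$$

Then Algorithm 2 plays in $\mathcal K$, switches at most $S$ times, and satisfies

$$
\mathbb E[\mathcal R_T]\le C\left(GD\sqrt T+\big(\beta D^2+GD\sqrt\nu\big)\frac TS\log^2T\right).
$$

The next theorem shows that neither $\beta$ nor $\sqrt\nu$ can be removed.

**Theorem 2.** Let $S\le T$ and $k=\min\{d,S\}$. Every $S$-lazy learner has the following worst-case regret.

(a) On a ball of diameter $D$, with convex, $G$-Lipschitz, $\beta$-smooth losses,

$$
\mathbb E[\mathcal R_T]\ge c\left(GD\sqrt T+\Big(GD+\min\big\{\beta D^2,\ GD\sqrt k\big\}\Big)\frac TS\right). \tag{3}
$$

(b) On a cube of diameter $D$ and dimension $d\le S$, with $G$-Lipschitz linear losses,

$$
\mathbb E[\mathcal R_T]\ge c\,GD\big(\sqrt T+\sqrt d\,T/S\big).
$$

**Corollary 1.** For $3\le S\le T$, the right side of (3) is the minimax regret on the ball, up to logarithmic factors. Without a bound on $\beta$, the rate (1) is optimal up to logarithmic factors whenever $d\le S$.

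The proofs are in Appendix A.

## 4. Strongly Convex Setting

For $\mu$-strongly convex losses, the step size at time $t$ is of order $1/(\mu t)$. The condition of Lemma 1 then allows blocks whose length is nearly proportional to $t$. Polylogarithmically many blocks therefore cover the horizon.

The excursions need room around the anchor. For $r>0$, let $\mathcal K_r=\{x:x+r\mathbb B\subseteq\mathcal K\}$, which we assume is nonempty. Define the condition number

$$
\kappa=\frac{\beta+G/r}{\mu}.
$$

> **Algorithm 3: One-Excursion Gradient Descent**
>
> Set $M=64\kappa\lceil\log_2T\rceil^2$ and $t_1=0$, and pick $z_1\in\mathcal K_r$. For $q=1,2,\dots$, while $t_q<T$:
>
> 1. Let $L_q$ be the largest power of two not exceeding $\min\{T-t_q,\max\{1,t_q/M\}\}$.
> 2. Set $t_{q+1}=t_q+L_q$, $\mathcal B_q=\{t_q+1,\dots,t_{q+1}\}$ and $\eta_q=2/(\mu t_{q+1})$.
> 3. Run Excursion$(\mathcal B_q,z_q,\eta_q\mathrm{Id})$.
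> 4. Let $z_{q+1}$ be the projection of $z_q-\eta_q\tilde v_{\mathcal B_q}$ onto $\mathcal K_r$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let each $F_t$ be $\mu$-strongly convex. Then Algorithm 3 plays in $\mathcal K$ and switches at most $C\kappa\log^3T$ times. For every $u\in\mathcal K_r$,

$$
\mathbb E[\mathcal R_T(u)]\le\frac{18G^2}{\mu}(1+\ln T).
$$

This bounds the full regret whenever the best fixed decision lies in $\mathcal K_r$. If each switch costs one unit, the total of regret and switching costs is then polylogarithmic. The earlier rate $T/S^2$ gives a total of order $T^{1/3}$.

The condition on the optimum always holds in unconstrained regularized learning. Let $F_t=\ell_t+\frac\mu2\|\cdot\|^2$, with $\ell_t$ smooth, convex and $(G/3)$-Lipschitz on $\mathbb R^d$. Take

$$
\mathcal K=\frac{2G}{3\mu}\mathbb B,\qquad r=\frac G{3\mu}. \tag{4}
$$

Then $\|\nabla F_t\|\le G$ on $\mathcal K$, the global minimizer of $\sum_tF_t$ lies in $\mathcal K_r$, and $\kappa=\beta/\mu+3$. Already in this case, the linear dependence on $\kappa$ is necessary.

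**Theorem 4.** Let $S\le\beta/(163\mu)$, $k=\min\{d,S\}$ and $T\ge81S^2/k$. In the setting (4), every $S$-lazy learner has a sequence of $\beta$-smooth losses on which

$$
\mathbb E[\mathcal R_T]\ge c\,\frac{kG^2T}{\mu S^2}.
$$

The proofs are in Appendix B.

## 5. Decentralized Setting

We return to the network model of [1]. There are $n\ge2$ agents on a known connected graph of diameter $\Delta$. Agent $i$ has a local loss $f_t^i$ and is evaluated on $F_t=\frac1n\sum_if_t^i$. In each round it receives one conditionally unbiased gradient of $f_t^i$ at its decision, of norm at most $G$. Neighbors may exchange messages once between consecutive rounds. The agents share a random seed that the adversary does not know.

Our algorithms use only two sums per block, $\tilde v_I$ and $\tilde v_{\mathcal B}$. The seed determines when these are needed, so the agents can accumulate gradients locally and otherwise stay silent.

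**Theorem 5.** Let $T\ge12\Delta$, and let the functions $F_t$ satisfy Assumption 1 and be $G$-Lipschitz.

(a) For $3\le S\le T/(4\Delta)$, there is a protocol in which each link carries $O(S)$ vectors and each agent receives messages in $O(S)$ rounds. Every agent has

$$
\mathbb E[\mathcal R_T]\le C\left(GD\sqrt{\Delta T}+\big(\beta D^2+GD\sqrt\nu\big)\frac TS\log^2T\right).
$$

(b) If each $F_t$ is $\mu$-strongly convex, then $O(\kappa\log^3T)$ vectors per link suffice to give every agent $\mathbb E[\mathcal R_T(u)]\le C\Delta G^2\log T/\mu$ for all $u\in\mathcal K_r$.

(c) The lower bounds of Theorems 2 and 4 hold, up to constants, for any agent that receives messages in at most $S$ rounds in expectation.

The proof is in Appendix C.

## 6. Concluding remarks

For smooth losses, one hidden excursion per block cancels the regret caused by holding a decision fixed. This gives the minimax regret of lazy optimization on a ball up to logarithmic factors. It also reduces the switches needed for logarithmic regret from polynomial to polylogarithmic in $T$.

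Our guarantees are in expectation and require an oblivious adversary. We have not determined the exact powers of $\log T$. We also leave open the strongly convex case in which the optimum lies on the boundary of a fixed ball.

## Appendix A. Theoretical Analysis for Section 3

### A.1 Proof of Lemma 1

If $J=0$, there is no excursion and the left side of (2) is at most $\eta G^2$. Assume $J\ge1$.

Since $A\preceq\eta\,\mathrm{Id}$, every vector $w$ satisfies

$$
\|w\|_A^2\le\eta\|w\|^2,\qquad\|Aw\|^2\le\eta\|w\|_A^2.
$$

Part (a) follows from these inequalities, $c_j\le4$, and $\|\tilde v_I\|\le2^jG$.

For part (b), condition on the history before the block. For an interval $W\subseteq\mathcal B$, define

$$
v_W=\sum_{t\in W}\nabla F_t(z).
$$

The adversary is oblivious, so **these vectors are fixed before the window is drawn**. For $0\le j\le J$, let

$$
E_j=\sum_{|W|=2^j}\|v_W\|_A^2,
$$

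where $W$ ranges over the dyadic partition of $\mathcal B$ into intervals of length $2^j$. Then $E_0\le\eta G^2L$ and $E_J=\|v_{\mathcal B}\|_A^2$. Expanding squares gives

$$
E_{j+1}-E_j=2\sum_{(I,I')\text{ at scale }j}\langle v_{I'},Av_I\rangle. \tag{5}
$$

Put $\xi_t=\tilde g_t-\nabla F_t(x_t)$. Given the window, these are martingale differences with second moments at most $G^2$.

**Step 1: a pathwise bound.** Let $X$ be the quantity inside the expectation in (2). The decision differs from $z$ only on $I'$. By smoothness,

$$
\sum_{t\in\mathcal B}\langle\nabla F_t(x_t),x_t-z\rangle\le\langle v_{I'},\delta\rangle+\beta2^j\|\delta\|^2.
$$

Also $\tilde v_{\mathcal B}=v_{\mathcal B}+e+\sum_{t\in\mathcal B}\xi_t$, where $\|e\|\le\beta2^j\|\delta\|$. Hence

$$
\|\tilde v_{\mathcal B}\|_A^2\le2E_J+4\eta\beta^24^j\|\delta\|^2+4\eta\Big\|\sum_{t\in\mathcal B}\xi_t\Big\|^2.
$$

The hypothesis implies $4\eta\beta2^j\le1/2$. Adding the terms and taking expectations,

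$$
\mathbb E[X]\le\mathbb E\langle v_{I'},\delta\rangle+2\beta\,\mathbb E\big[2^j\|\delta\|^2\big]+2E_J+4\eta G^2L. \tag{6}
$$

**Step 2: the gain of the excursion.** A given pair $(I,I')$ at scale $j$ is drawn with probability $p_j=2^{j+1}/(JL)$. For this pair, $\delta=-(2c_j/p_j)A\tilde v_I$. The learner plays $z$ throughout $I$, so

$$
\mathbb E[\tilde v_I\mid I]=v_I,\qquad
\mathbb E\big[\|\tilde v_I\|_A^2\mid I\big]\le\|v_I\|_A^2+\eta G^22^j. \tag{7}
$$

Set $c_{-1}=4$. Then $c_{J-1}=2$ and $c_{j-1}-c_j=2/J$. By (5), (7) and summation by parts,

$$
\mathbb E\langle v_{I'},\delta\rangle
=-\sum_{j=0}^{J-1}c_j(E_{j+1}-E_j)
=4E_0-2E_J-\frac2J\sum_{j=0}^{J-1}E_j. \tag{8}
$$

**Step 3: the cost of curvature.** At each scale, the first halves $I$ have total length $L/2$. Using (7) and $c_j\le4$,

$$
\begin{aligned}
2\beta\,\mathbb E\big[2^j\|\delta\|^2\big]
&=4\beta JL\sum_{j=0}^{J-1}c_j^2\sum_{(I,I')\text{ at scale }j}\mathbb E\big[\|A\tilde v_I\|^2\mid I\big]\\
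&\le64\beta\eta JL\sum_{j=0}^{J-1}\Big(E_j+\frac{\eta G^2L}2\Big)\\
&\le\frac2J\sum_{j=0}^{J-1}E_j+\eta G^2L.
\end{aligned} \tag{9}
$$

The last step uses $32\beta\eta LJ^2\le1$.

Substituting (8) and (9) into (6), all terms involving $E_1,\dots,E_J$ cancel. Thus $\mathbb E[X]\le4E_0+5\eta G^2L\le9\eta G^2L$. ∎

### A.2 Proof of Theorem 1

Complete the last block with zero losses and zero gradients. Since $S\ge3$, we have $Q\le\lceil S/6\rceil\le S/3$. So there are at most $S$ switches.

We have $A_q^{-1}=\eta^{-1}\mathrm{Id}+\gamma\nabla^2b(z_q)$, and hence $A_q\preceq\eta\,\mathrm{Id}$. By Lemma 1(a),

$$
\|\delta\|_{\nabla^2b(z_q)}^2\le\frac{\|\delta\|_{A_q^{-1}}^2}\gamma\le\frac{16\eta G^2L^2J^2}\gamma=1.
$$

Every played point is therefore feasible by (B1).

Write $\tilde v_q=\tilde v_{\mathcal B_q}$. At $z_q$, the function $\Phi_{q+1}/\gamma$ has gradient $\tilde v_q/\gamma$ and Hessian $A_q^{-1}/\gamma$. The quantity in (B3) thus satisfies

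$$
\theta^2=\frac{\|\tilde v_q\|_{A_q}^2}{\gamma}\le\frac{\eta G^2L^2}{\gamma}\le\frac1{16}.
$$

By (B3),

$$
\min\Phi_q+\langle\tilde v_q,z_q\rangle-\min\Phi_{q+1}
=\Phi_{q+1}(z_q)-\min\Phi_{q+1}\le\|\tilde v_q\|_{A_q}^2.
$$

Fix $u\in\mathcal K$ and put $u'=u+(x_0-u)/T$. Sum the last inequality over $q$. Using $\min\Phi_1=0$, $\min\Phi_{Q+1}\le\Phi_{Q+1}(u')$ and (B2), we get

$$
\sum_q\langle\tilde v_q,z_q-u'\rangle\le\frac{D^2}{2\eta}+\gamma\nu\ln T+\sum_q\|\tilde v_q\|_{A_q}^2. \tag{10}
$$

By convexity and unbiasedness,

$$
\mathbb E[\mathcal R_T(u')]\le\sum_q\mathbb E\Big[\langle\tilde v_q,z_q-u'\rangle+\sum_{t\in\mathcal B_q}\langle\nabla F_t(x_t),x_t-z_q\rangle\Big].
$$

Insert (10) and apply Lemma 1(b) to each block. Replacing $u'$ by $u$ costs at most $GD$, and $QL\le T+L$. Therefore

$$
\mathbb E[\mathcal R_T(u)]\le GD+\frac{D^2}{2\eta}+\eta G^2V\le GD+GD\sqrt{2V}+16\beta D^2LJ^2.
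$$

The best comparator is deterministic because the losses are fixed. The theorem follows from $L<12T/S\le4T$. ∎

### A.3 A family of hard instances

For $g,\varepsilon>0$, let $H$ be the even convex function that vanishes on $[-\varepsilon,\varepsilon]$ and has

$$
H'(s)=g\min\{1,(s-\varepsilon)/\varepsilon\}\qquad\text{for }s\ge\varepsilon.
$$

For $\sigma\in\{-1,1\}$, put $\varphi_\sigma(s)=g\sigma s+H(s)$. This function is convex, $2g$-Lipschitz and $(g/\varepsilon)$-smooth. Its minimum is $-w$, where $w=3g\varepsilon/2$. We write $x[i]$ for the $i$-th coordinate of $x$.

**Lemma 2.** Let $1\le k\le\min\{d,S\}$ and $T\ge81S^2/k$. There are random losses $\ell_t$, each either zero or of the form $x\mapsto\varphi_\sigma(x[i])$ with $i\le k$, and a random point $u\in\{\pm\varepsilon\}^k\times\{0\}^{d-k}$, such that every $S$-lazy learner satisfies

$$
\mathbb E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big)\ge\frac{g\varepsilon kT}{162S}.
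$$

*Proof.* Let $m=\lceil8S/k\rceil^2$ and $N=km\le81S^2/k$. Use $N$ phases of length

$$
h=\lfloor T/N\rfloor\ge\frac{kT}{162S^2},
$$

followed by zero losses. Assign a coordinate $i_p\le k$ to each phase $p$, using each coordinate $m$ times. Draw independent uniform signs $\sigma_p$. Throughout phase $p$, let $\ell_t(x)=\varphi_{\sigma_p}(x[i_p])$.

*The comparator.* Choose $u[i]\in\{\pm\varepsilon\}$ with sign opposite to that of $Z_i=\sum_{p:i_p=i}\sigma_p$. Since $\mathbb EZ_i^2=m$ and $\mathbb EZ_i^4\le3m^2$, Hölder's inequality gives $\mathbb E|Z_i|\ge\sqrt{m/3}\ge4S/k$. Hence

$$
\mathbb E\sum_t\ell_t(u)\le-4g\varepsilon hS. \tag{11}
$$

*The learner.* Let $\bar\varphi_\sigma=\min\{\varphi_\sigma,w\}$, which takes values in $[-w,w]$. We have $\bar\varphi_1+\bar\varphi_{-1}\ge0$. Indeed, the sum equals $2H$ if neither term is truncated, and is at least $w-w$ otherwise.

Let $U_p$ be the event that a switch follows some round of phase $p$. Then $\sum_p\mathbb P(U_p)\le S$. For $t$ in phase $p$, let $y_t$ be the first decision of that phase. It has two properties:

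$$
y_t\text{ is independent of }\sigma_p,\qquad x_t=y_t\text{ outside }U_p. \tag{12}
$$

By the second property,

$$
\ell_t(x_t)\ge\bar\varphi_{\sigma_p}(y_t[i_p])-2w\mathbf 1_{U_p}.
$$

By the first, the leading term on the right has nonnegative expectation. Therefore

$$
\mathbb E\sum_t\ell_t(x_t)\ge-2whS=-3g\varepsilon hS.
$$

Together with (11), this gives expected regret at least $g\varepsilon hS$. ∎

A lower bound on average over the signs also holds for some fixed choice of signs, and so for an oblivious adversary.

### A.4 Proofs of Theorem 2 and Corollary 1

Linear losses of slope $G$ along a diameter of $\mathcal K$, with independent random signs, give the standard bound $cGD\sqrt T$. For the other terms, apply Lemma 2 with the following parameters.

| Set | Coordinates used | $\varepsilon$ | $g$ | Lower bound |
|---|---|---|---|---|
| Ball | $1$ | $D/2$ | $G$ | $cGD\,T/S$ |
| Ball | $k$ | $D/(2\sqrt k)$ | $\min\{G/2,\beta\varepsilon\}$ | $c\min\{GD\sqrt k,\beta D^2\}\,T/S$ |
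| Cube | $d$ | $D/(2\sqrt d)$ | $G$ | $cGD\sqrt d\,T/S$ |

In each row, $u\in\mathcal K$. In the first and third rows, $H$ vanishes on $\mathcal K$, so the losses are linear there. In the second, they are $G$-Lipschitz and $\beta$-smooth.

Suppose that a row uses $k'$ coordinates and that $T<81S^2/k'$. Then $\sqrt{k'}\,T/S<9\sqrt T$, so its bound already follows from the standard one. The maximum of these lower bounds is at least a constant times their sum. This proves Theorem 2.

For Corollary 1, take the best of three algorithms: Theorem 1 with $\nu=1$, the algorithm behind (1), and blocked gradient descent with regret $O(GDT/\sqrt S)$. The resulting regret is

$$
\widetilde O\left(GD\sqrt T+\min\big\{GD+\beta D^2,\ GD\sqrt d,\ GD\sqrt S\big\}\frac TS\right),
$$

which matches (3). Taking $\beta\ge G\sqrt d/D$ in (3) gives the last claim. ∎

## Appendix B. Theoretical Analysis for Section 4

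### B.1 Proof of Theorem 3

**Feasibility.** Write $L_q=2^{J_q}$. If $J_q\ge1$, then $L_q\le t_q/M$, and therefore

$$
32(\beta+G/r)\eta_qL_qJ_q^2\le\frac{64\kappa\lceil\log_2T\rceil^2}M=1.
$$

This gives the step-size condition of Lemma 1(b). With Lemma 1(a), it also gives $\|\delta\|\le r/8$. Since $z_q\in\mathcal K_r$, all played points lie in $\mathcal K$.

**Number of switches.** If $T-t_q$ attains the minimum in Step 1, the remaining time is at least halved. This happens $O(\log T)$ times. In every other block after the first, $t_{q+1}\ge(1+1/(2M))t_q$ and $t_q\ge1$. So there are $O(M\log T)=O(\kappa\log^3T)$ blocks, each with at most three switches.

**Regret.** Fix $u\in\mathcal K_r$. For $t\in\mathcal B_q$, we have

$$
\|x_t-u\|^2\ge\tfrac12\|z_q-u\|^2-\|x_t-z_q\|^2.
$$

Strong convexity and $\mu\le\beta$ then give

$$
\begin{aligned}
F_t(x_t)-F_t(u)\le{}&\langle\nabla F_t(x_t),z_q-u\rangle-\frac\mu4\|z_q-u\|^2\\
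&+\langle\nabla F_t(x_t),x_t-z_q\rangle+\frac\beta2\|x_t-z_q\|^2.
\end{aligned} \tag{13}
$$

Projection does not increase the distance to $u$. Since $1/(2\eta_q)=\mu t_{q+1}/4$, it follows that

$$
\begin{aligned}
\langle\tilde v_{\mathcal B_q},z_q-u\rangle-\frac{\mu L_q}4\|z_q-u\|^2
\le{}&\frac{\mu t_q}4\|z_q-u\|^2-\frac{\mu t_{q+1}}4\|z_{q+1}-u\|^2\\
&+\frac{\eta_q}2\|\tilde v_{\mathcal B_q}\|^2.
\end{aligned} \tag{14}
$$

Sum (13) over all rounds and take expectations. By unbiasedness, (14) bounds the contribution of its first line in each block. The distance terms telescope to a nonpositive number because $t_1=0$. Lemma 1(b) bounds all remaining terms, so

$$
\mathbb E[\mathcal R_T(u)]\le9G^2\sum_q\eta_qL_q
=\frac{18G^2}\mu\sum_q\frac{L_q}{t_{q+1}}
\le\frac{18G^2}\mu\sum_{t=1}^T\frac1t.
$$

The last sum is at most $1+\ln T$. ∎

### B.2 Proof of Theorem 4

Apply Lemma 2 with $g=G/6$ and $\varepsilon=g/(162\mu S)$, and let $F_t=\ell_t+\frac\mu2\|\cdot\|^2$. Each $\ell_t$ is $(G/3)$-Lipschitz. The smoothness constant of $F_t$ is at most

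$$
g/\varepsilon+\mu=(162S+1)\mu\le\beta.
$$

The comparator has norm $\varepsilon\sqrt k\le G/(3\mu)$, so it is feasible. The quadratic term is nonnegative for the learner, and it costs the comparator $\mu k\varepsilon^2T/2$. Hence

$$
\mathbb E[\mathcal R_T]\ge\frac{g\varepsilon kT}{162S}-\frac{\mu k\varepsilon^2T}2
=\frac{\mu k\varepsilon^2T}2\ge c\,\frac{kG^2T}{\mu S^2}.
$$

∎

On the cube $[-\varepsilon,\varepsilon]^k$, the same losses have Hessian $\mu\,\mathrm{Id}$, and the same bound holds without the condition $S\le\beta/(163\mu)$. Thus Theorem 3 cannot hold for the full regret on arbitrary sets with $\beta/\mu$ in place of $\kappa$.

## Appendix C. Theoretical Analysis for Section 5

### C.1 Proof of Theorem 5

**Averaging.** Fix a spanning tree of depth at most $\Delta$, and put $\tau=2\Delta$. The agents can average one vector each in $\tau$ exchanges. They sum toward the root one level at a time and then broadcast the result. Each tree link carries two vectors, and each agent receives messages in at most two exchanges.

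**Removing the latency.** Cut time into slots of $\tau$ rounds. Run one copy of Algorithm 2 or 3 on the odd slots, and an independent copy on the even slots. Each copy has horizon $T'=\lfloor T/(2\tau)\rfloor\ge3$.

A copy treats a slot as a single round, whose loss is the average of the functions $F_t$ in that slot. All agents play the copy's decision throughout the slot. Its stochastic gradient is the average of the local gradients over all agents and all rounds of the slot. Assumptions 1 and 2 are preserved, as is strong convexity.

After any of its slots, a copy needs at most one sum, either $\tilde v_I$ or $\tilde v_{\mathcal B}$. Every agent knows from the seed whether a sum is needed. The network computes it during the next slot, which belongs to the other copy. So both copies are simulated exactly, with two averaging operations per block.

**Upper bounds.** Let $R'$ bound the expected regret of each copy against a fixed comparator $u$. Fewer than $2\tau$ rounds are left at the end, so every agent has

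$$
\mathbb E[\mathcal R_T(u)]\le2\tau R'+2\tau GD.
$$

For (a), we have $3\le S\le T'$, and Theorem 1 gives the stated regret and message counts. For (b), use Theorem 3 together with $D\le2G/\mu$. The latter follows from

$$
\mu\|x-y\|\le\|\nabla F_t(x)-\nabla F_t(y)\|\le2G.
$$

**Lower bounds.** Use the losses $\ell_t$ of Lemma 2. Give the chosen agent the zero loss, and give each other agent $\frac n{n-1}\ell_t$. For Theorem 4, add the known quadratic term to every local loss. The network average is then the required instance. Halving $g$ keeps all local gradients bounded by $G$.

Let $U_p$ now be the event that the chosen agent receives a message after some round of phase $p$. Let $y_t$ be the decision it would make at time $t$ if no such message arrived. This point depends only on the protocol's random choices and on information received before the phase. Hence (12) holds, and $\sum_p\mathbb P(U_p)\le S$.

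These are the only properties of the learner used in Lemma 2. The proofs of Theorems 2 and 4 therefore apply. ∎
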